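# A Distributed Algorithm for Exact Least Squares Solutions in Fixed Time with States of Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time update is presented for a fixed, connected, undirected network of $m$ agents, each of which knows part of a system of linear equations in $n$ unknowns. Wang, Zhou, Mou and Corless showed that states of dimension $2n$ suffice for exponential convergence to a least squares solution, from any initial condition and without step-size tuning. Here the solution is reached exactly, within a time bound that depends on neither the coefficients of the equations nor the initial condition. Each agent still stores and transmits only $O(n)$ numbers and is given no global information. For almost every choice of locally selected parameters, the bound on a network of diameter $\delta$ is $O(\delta+n\log 2\delta)$. When $n=O(m)$ it is $O(\delta+n)$, which is optimal.

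## 1. Introduction

Solving linear equations whose rows are spread over a multi-agent network has become a basic problem in distributed control. If the equations are consistent, each agent can stay on its own solution set while seeking agreement with its neighbors [2]. Equations that come from measurements are usually inconsistent, and one then asks for a least squares solution. For fixed, connected, undirected networks, Wang, Zhou, Mou and Corless [1] gave an update with states of dimension $2n$ that converges exponentially from every initial condition and needs no small step size. Other exponentially convergent methods include saddle-point flows [3] and, for strongly convex costs, accelerated and self-tuning methods [4], [5]. Their rates deteriorate as the equations become ill-conditioned.

Exact solutions can be had at a cost in memory or in time. Yang et al. [6] extract the solution from Hankel matrices of past estimates. Their method assumes full column rank and a sufficiently small step size, and the general bound on the number of stored estimates is of order $mn$. Pipelining the normal equations along a spanning tree [7] takes $O(\delta+n)$ steps, but the root must store about $n^2$ numbers. Conjugate gradients need only $O(n)$ numbers per agent, but every iteration crosses the network, which gives order $\delta n$ steps; compare the product bound in [8]. Block conjugate gradients [9] need fewer crossings, but in a direct implementation every agent stores the whole block.

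This paper shows that one need not choose between time and memory. We give an update with states of dimension $O(n)$ that reaches the minimum-norm least squares solution in
$$O\big(\delta+n\min\{\lceil n/m\rceil,\ 1+\log_2\delta\}\big)$$
steps from every initial state. This holds even when $m\ll n$, so that the states of all agents together are too small to hold the normal equations. To our knowledge, no earlier method with states of dimension $O(n)$ has a guarantee for the exact solution better than order $\delta n$. In contrast to [1], the update is nonlinear and uses distinct identifiers, which the agents may draw at random. All results assume exact arithmetic.

The algebra of the update is that of block conjugate gradients [9]. The benefit of generic starting blocks is familiar from [10], and orthogonalization across processors from [11]. The root is elected essentially as in [12]. The main new step is a way to multiply a block of vectors by the normal matrix, on an arbitrary tree, while no agent ever holds more than a constant number of vectors. It turns the checkpoint schedules used to reverse a sequence in logarithmic memory [13], [14] into a system of delay lines.

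Section 2 states the problem and Section 3 describes the update. The main theorem appears in Section 4 and is proved in Section 5. An example and conclusions follow in Sections 6 and 7. The Appendix contains the proofs of the supporting results.

*Notation:* $M'$ and $\operatorname{Im}M$ are the transpose and the image of a matrix $M$, and $\operatorname{col}\{\cdot\}$ stacks its arguments. Triples are ordered lexicographically. Constants implied by $O(\cdot)$ are absolute.

## 2. Problem Formulation

Let $\mathbb G$ be a fixed, connected, undirected graph on $m\ge2$ agents, with distance $d(i,j)$ and diameter $\delta$. The set $\mathcal N_i$ of neighbors of agent $i$ includes $i$. Agent $i$ knows $A_i\in\mathbb R^{n_i\times n}$ and $b_i\in\mathbb R^{n_i}$, and the agents wish to minimize $\sum_i|A_ix-b_i|_2^2$. Put
$$H_i=A_i'A_i,\qquad H=\sum_{i=1}^mH_i,\qquad g=\sum_{i=1}^mA_i'b_i .$$
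No rank condition is imposed. The least squares solution of minimum norm is the unique $x^*$ with
$$Hx^*=g,\qquad x^*\in\operatorname{Im}H. \tag{1}$$

Each agent has a real state vector, which contains its estimate $x_i(t)$. The state is everything that the agent remembers or transmits, and we call its parts *registers*. An *update* computes the next state of agent $i$ from its data, its own constant parameters and the current states of its neighbors, by finitely many arithmetic operations and comparisons. The agents are given no bound on $m$, $\delta$ or the spectrum of $H$.

An update *settles in $T$ steps* if, for all initial values of all registers,
$$x_i(t)=x^*\qquad\text{for every } i \text{ and every } t\ge T.$$
The **problem** is to make $T$ small while the state dimension remains $O(n)$.

## 3. A Distributed Discrete-Time Update

Agent $i$ has two parameters, an identifier $\theta_i\in\mathbb R$ and a vector $\omega_i\in\mathbb R^n$. The update maintains a spanning tree and repeats a finite computation on it. An arbitrary initial state may make an instruction meaningless, for example because a parent is missing or a counter is not an integer. The agent then leaves the affected registers unchanged.

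**The tree.** Agent $i$ holds a key $K_i=(\alpha_i,\beta_i,-\ell_i)\in\mathbb R^3$. With $M_i=\max_{j\in\mathcal N_i}K_j-(0,0,1)$, it sets
$$
K_i(t+1)=\begin{cases}
M_i(t) & \text{if } M_i(t)\ge K_i(t),\\
K_i(t) & \text{if } M_i(t)<K_i(t)\text{ and }(\beta_i(t),\ell_i(t))=(\theta_i,0),\\
(\alpha_i(t)+1,\theta_i,0) & \text{otherwise.}
\end{cases} \tag{2}
$$
We call $\ell_i$ the *level* of $i$. An agent of level zero acts as the root. Every other agent records as its parent the neighbor of level $\ell_i-1$ with the largest identifier.

At every step, each agent recomputes the size of its subtree and the largest level in that subtree from the values held by its children. The root takes its own two values as $m$ and the height $h$. Every other agent copies $m$ and $h$ from its parent. Put $J=\lfloor\log_2h\rfloor+1$.

**A run.** A run has a block size $k\le m$ and an iteration count $s$. It starts by clearing its working registers. A token then walks depth first from the root until it has visited $k$ agents. These are the *cells* $c_1,\dots,c_k$, numbered in order of first visit. Next, $g$ is computed and delivered to all agents.

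The rest of the run uses two operations, which are implemented in the Appendix.

- In a *product*, each cell $c_a$ holds a vector $u_a\in\mathbb R^n$ and obtains $Hu_a$.
- In a *sweep*, the cells publish in turn one packet of $O(n)$ numbers each. A packet may depend on the earlier ones, and every agent receives all packets in order.

Cell $c_1$ sets $u_1=g$. By one product, each other cell sets $u_a=H\omega_{c_a}$. Every agent starts with two vectors $y=\hat g=0$. Iteration $j=1,\dots,s$ is as follows.

1. By a product, each cell forms its current pair $(u_a,w_a)$, where $w_a=Hu_a$.
2. In two sweeps, the cells publish the pairs saved in iterations $j-1$ and $j-2$. Missing pairs are zero.
3. In a third sweep, the cells publish their current pairs.
4. Each cell saves the pair it has just published, discards the pair from iteration $j-2$, and sets $u_a\leftarrow w_a$.

Published pairs $(v,z)$ with $z'v=0$ are ignored. On receiving any other pair in the three sweeps, a cell that has not yet published its current pair performs
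$$(u_a,w_a)\leftarrow(u_a,w_a)-\frac{z'u_a}{z'v}\,(v,z). \tag{3}$$
In the third sweep, every agent also performs
$$(y,\hat g)\leftarrow(y,\hat g)+\frac{v'g}{z'v}\,(v,z). \tag{4}$$
At the end of the run, each agent records $y$ as the *result*, and marks it *verified* if $\hat g=g$. This record is kept until the next run ends.

The run consists of $4s+3$ operations. Each is allotted exactly $C_0(h+k+\min\{n,kJ\})$ steps, where $C_0$ is an absolute integer constant large enough for Lemma 1 below. With one step for clearing and one for recording, the length of the run is
$$P=(4s+3)\,C_0\,\big(h+k+\min\{n,kJ\}\big)+2. \tag{5}$$

**Repetition and output.** Let $F(\tau)=\tau+1$ for $\tau\in\{0,\dots,P-2\}$, and $F(\tau)=0$ otherwise. The root advances a clock by applying $F$ to it. Every other agent sets its clock to $F$ of its parent's clock. An agent whose clock reads $\tau$ executes step $\tau$ of the run.

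Define
$$p=\min\{m-1,n\},\qquad \nu=\lceil n/p\rceil .$$
Two copies of the run are repeated side by side, with separate registers and clocks. The *block copy* has $(k,s)=(p+1,2\nu)$, and the *backup copy* has $(k,s)=(1,n)$. At every step, agent $i$ sets $x_i$ to the result of the block copy if that result is verified, and to the result of the backup copy otherwise.

This update is deterministic and time-invariant, and it has no step size to choose.

## 4. Main Result

Let $\mathcal S$ be the sum of those eigenspaces of $H$ that have a positive eigenvalue and dimension at most $p$. Let $\Pi$ be the orthogonal projector onto $\mathcal S$.

**Theorem 1.** *Let $\mathbb G$ be undirected and connected, and let $\theta_1,\dots,\theta_m$ be distinct. The update of Section 3 has states of dimension $O(n)$ and the following properties.*

*(a) For all data and all $\omega_1,\dots,\omega_m$, it settles in $O(\delta n)$ steps.*

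*(b) Suppose that every $n\times p$ matrix $\Omega$ whose columns are the vectors $\omega_i$ of $p$ different agents satisfies*
$$\operatorname{rank}\ \Pi\,[\,\Omega\ \ H\Omega\ \cdots\ H^{\nu-1}\Omega\,]=\operatorname{rank}\Pi . \tag{6}$$
*Then it settles in*
$$O\big(\delta+n\min\{\lceil n/m\rceil,\ 1+\log_2\delta\}\big) \tag{7}$$
*steps.*

Condition (6) affects only the speed, and the agents never have to test it. It can be met without coordination.

**Corollary 1.** *The bound (7) holds in each of the following cases.*

*(a) For any given data, with probability one, if each agent draws $(\theta_i,\omega_i)$ once, independently of the others, from a distribution with a density.*

*(b) For all data, if $m>n$, the $\theta_i$ are distinct, and $\omega_i=\operatorname{col}\{1,\theta_i,\dots,\theta_i^{n-1}\}$.*

The bound (7) is $O(\delta+n)$ whenever $n=O(m)$. This includes every overdetermined system in which each agent has a bounded number of equations.

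To see how much room remains, we record a consequence of the communication bound of Li, Sun, Wang and Woodruff [15]. Quadratic bounds of this kind for algebraic protocols go back to Luo and Tsitsiklis [16].

**Proposition 1.** *Fix any connected $\mathbb G$ with $m\ge2$. Suppose that an update with states of dimension $N$, and possibly random parameters, settles in $T$ steps with probability one for each choice of data. Then $T\ge\delta$ and $NT\ge cn^2$, where $c>0$ is an absolute constant.*

Thus, among updates with states of dimension $O(n)$, the bound (7) is optimal up to a constant on every graph with $n=O(m)$. On every other graph it is optimal up to a factor $O(\log2\delta)$. Corollary 1 and Proposition 1 are proved in the Appendix.

## 5. Proof of Theorem 1

We need the following lemma, whose proof is also in the Appendix.

**Lemma 1.** *Suppose that the agents have distinct identifiers and a common clock, and that a spanning tree of height $h$ is given. Suppose that each agent knows its parent, its level, $h$ and $k$. Then, with $O(n)$ numbers per agent:*

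*(a) the cells can be numbered in $O(k)$ steps, and $g$ can be delivered to all agents in $O(h)$ steps;*

*(b) a sweep can be performed in $O(h+k)$ steps;*

*(c) a product can be performed in $O(h+\min\{n,kJ\})$ steps.*

Apart from the registers used in the lemma, an agent keeps a bounded number of vectors and scalars. The state dimension is therefore $O(n)$.

**The initial state is forgotten.** By (2), keys never decrease, so the $M_i$ never decrease either. Hence, at each time $t\ge1$, every agent satisfies
$$(\beta_i,\ell_i)=(\theta_i,0)\qquad\text{or}\qquad K_i\le M_i . \tag{8}$$
The third case of (2) thus occurs only at $t=0$, and $K_i(t+1)=\max\{K_i(t),M_i(t)\}$ for $t\ge1$.

Every $M_i$ is smaller than the largest key, so the largest key is constant for $t\ge1$. By (8), it has the form $(\alpha,\theta_\rho,0)$, where $\rho$ is the agent that holds it. Induction on distance gives
$$K_i(t)\ge(\alpha,\theta_\rho,-d(i,\rho))\qquad\text{for }t\ge1+d(i,\rho).$$
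For $t\ge\delta+1$, all keys therefore begin with $(\alpha,\theta_\rho)$, and $\ell_i\le d(i,\rho)$. At such a time, (8) shows that each $i\ne\rho$ has a neighbor of level at most $\ell_i-1$. A path through such neighbors can end only at $\rho$, so $\ell_i\ge d(i,\rho)$.

From time $\delta+1$ on, the levels are thus the distances from $\rho$. The parents then form a fixed tree of height $h$, with $1\le h\le\delta$. Induction from the leaves shows that the subtree values are correct after $O(h)$ further steps. Induction from the root shows that, after another $O(h)$ steps, all agents hold the true $m$ and $h$.

In each copy, all agents now use the same map $F$. Once $h$ more steps have passed, their clocks $\tau_i$ satisfy
$$\tau_i(t)=F^{\ell_i}\big(\tau_\rho(t-\ell_i)\big)=\tau_\rho(t).$$
This common clock reads zero within $P$ steps. Consequently, after $O(\delta)+2P$ steps, the recorded result of that copy always comes from a complete and correctly executed run.

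**The result of a run.** On $\operatorname{Im}H$, use the inner product $\langle u,v\rangle=u'Hv$, for which $H$ is self-adjoint. All vectors $u_a$ and $y$ stay in this space. The rules (3) and (4) preserve $w_a=Hu_a$ and $\hat g=Hy$. So a published pair is ignored exactly when $v=0$, and (3) removes from $u_a$ its component along $v$.

Let $U$ be the matrix of starting vectors $u_a$, and put
$$\mathcal K_0=\{0\},\qquad \mathcal K_j=\operatorname{Im}[\,U\ \ HU\ \cdots\ H^{j-1}U\,].$$
Let $\mathcal V_j$ be the span of the vectors $v$ published in the third sweep of iteration $j$. We claim that the vectors published in the third sweeps of iterations $1,\dots,j$ are mutually orthogonal and span $\mathcal K_j$.

For $j=1$, the third sweep is the Gram–Schmidt process applied to $U$. Suppose that the claim holds up to $j$. Iteration $j+1$ starts with vectors that span $H\mathcal V_j$. For $l\le j-2$ we have $H\mathcal V_l\subseteq\mathcal K_{j-1}\perp\mathcal V_j$, and hence $H\mathcal V_j\perp\mathcal V_l$. The first two sweeps remove the components in $\mathcal V_j$ and $\mathcal V_{j-1}$, which leaves vectors orthogonal to all of $\mathcal K_j$. The third sweep orthogonalizes these among themselves. Since $\mathcal K_{j+1}=\mathcal K_j+H\mathcal V_j$, the claim follows.

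By (1), $v'g=\langle v,x^*\rangle$. Rule (4) therefore makes the result $y$ the orthogonal projection of $x^*$ onto $\mathcal K_s$. Using (1) once more,
$$x^*\in\mathcal K_s\iff y=x^*\iff \text{the result is verified}. \tag{9}$$

**The lengths of the runs.** Since $J\le h$, equation (5) gives $P=O(\delta n)$ for the backup copy.

For the block copy there are two cases. If $m>n$, then $k=n+1$ and $s=2$, so $P=O(\delta+n)$. If $m\le n$, then $k=m>h$ and $s\le6n/m$, so
$$P=O\Big(\frac nm\big(m+\min\{n,mJ\}\big)\Big)=O\big(n\min\{n/m,J\}\big).$$
In both cases $P$ is bounded by (7), which is itself $O(\delta n)$.

**Proof of (a).** Some polynomial of degree less than $n$ agrees with $1/\lambda$ at every positive eigenvalue $\lambda$ of $H$. Hence $x^*$ lies in the span of $g,Hg,\dots,H^{n-1}g$, and by (9) a correct run of the backup copy returns $x^*$. After $O(\delta n)$ steps, both records come from correct runs. By (9), the output rule then selects $x^*$ whether or not the block result is verified.

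**Proof of (b).** It suffices to show that $x^*\in\mathcal K_{2\nu}$ for the block copy. Its result is then verified, and the backup copy is ignored.

Here $U=[\,g\ \ H\Omega\,]$, where $\Omega$ satisfies (6). Let
$$\phi(\lambda)=\prod_\mu(1-\lambda/\mu),$$
where $\mu$ runs over the distinct positive eigenvalues of $H$ with multiplicity greater than $p$. Then $\deg\phi\le n/(p+1)\le\nu$. Since $\phi(0)=1$, the function $\psi(\lambda)=(1-\phi(\lambda))/\lambda$ is a polynomial, and
$$x^*=\psi(H)g+\phi(H)x^* .$$
The first term lies in $\mathcal K_\nu$, and the second lies in $\mathcal S$.

The matrix $H\phi(H)$ maps $\mathcal S$ onto itself and vanishes on all the other eigenspaces of $H$. By (6),
$$\mathcal S=\operatorname{Im}\ H\phi(H)\,[\,\Omega\ \ H\Omega\ \cdots\ H^{\nu-1}\Omega\,]\subseteq\mathcal K_{2\nu}.$$
Thus $x^*\in\mathcal K_{2\nu}$. ∎

## 6. Example

The example of [1] has five agents, the edges $12,\ 23,\ 34,\ 14,\ 45$, and one equation per agent:
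$$
\operatorname{col}\{A_i\}=\begin{bmatrix}1&2&3&4\\4&5&6&7\\1&2&3&4\\5&6&3&4\\4&3&2&1\end{bmatrix},\qquad
\operatorname{col}\{b_i\}=\begin{bmatrix}10\\20\\15\\17\\6\end{bmatrix}.
$$
The equations are inconsistent, and the kernel of the matrix is spanned by $\operatorname{col}\{1,-1,-1,1\}$. Since $m>n$, Corollary 1(b) applies with $\theta_i=i$.

From the zero state, (2) first gives $K_i=(1,i,0)$, so agent 5 becomes the root of a tree of height 3. In the block copy, all five agents are cells, and their starting vectors span the three-dimensional space $\operatorname{Im}H$. The first iteration therefore publishes exactly three nonzero pairs, after which every agent holds
$$y=x^*=\tfrac1{176}\operatorname{col}\{-105,\ 351,\ -59,\ 397\}.$$
Another initial state may give another root, but it gives the same solution within the same time bound.

The gain in time appears on larger networks. On a path of $m=n$ agents, the bound for conjugate gradients is of order $n^2$, whereas (7) is $O(n)$. On a path of $m=\sqrt n$ agents, the two bounds are of order $n^{3/2}$ and $n\log n$. In the second case, the states of the whole network contain only $O(n^{3/2})$ numbers.

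## 7. Conclusion

On fixed, connected, undirected networks, states of dimension $O(n)$ suffice to reach a least squares solution exactly, from every initial state, in a time nearly additive in the diameter and the number of unknowns. We have not determined whether the logarithmic factor is necessary when $m\ll n$, or whether generic parameters can be avoided when $m\le n$. The behavior of the update under rounding errors also remains to be studied.

## Appendix

### Proof of Lemma 1

Time is counted from the start of the operation, whose auxiliary registers are initially zero. We use two standard devices [7].

In an *upward line*, agent $i$ injects $f_i(t)$ and sets
$$\sigma_i(t+1)=f_i(t)+\sum_{j\text{ child of }i}\sigma_j(t).$$
With $f_i(t)=0$ for $t<0$, the root $\rho$ holds
$$\sigma_\rho(t+1)=\sum_if_i(t-\ell_i). \tag{10}$$
In a *downward line*, every agent other than the root copies a register of its parent. A value held by the root at time $t$ is then held by agent $i$ at time $t+\ell_i$.

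### Proof of (a)

The holder of the token passes it to the unvisited child with the largest identifier, or to its parent if there is no such child. It does so by writing into its state the recipient's identifier and the number of agents visited so far. Each move takes $O(1)$ steps. Until the $k$th agent is reached, the token uses $k-1$ edges, each at most twice. This proves the time bound, and also shows that
$$\sum_{a<k}d(c_a,c_{a+1})\le2(k-1). \tag{11}$$

To obtain $g$, agent $i$ injects $A_i'b_i$ into an upward line at time $h-\ell_i$. By (10), the root holds $g$ at time $h+1$, and it sends $g$ down.

### Proof of (b)

Every agent holds one packet with an index, initially an empty packet of index 0. At each step, it copies the packet of largest index held in $\mathcal N_i$. The only exception is that cell $c_a$, when it holds index $a-1$, processes that packet and then writes packet $a$.

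Put $t_1=1$ and $t_{a+1}=t_a+d(c_a,c_{a+1})+1$. For each agent $i$, the triangle inequality shows that $t_a+d(c_a,i)$ increases strictly with $a$.

We claim that agent $i$ holds at time $t$ the largest index $a$ with $t_a+d(c_a,i)\le t$, or index 0 if there is none. This follows by induction on $t$. Under this formula, $c_a$ holds index $a-1$ only at time $t_a-1$, so packet $a$ is created at time $t_a$. Copying then extends by one edge per step the region in which the index is at least $a$.

Every agent therefore receives every packet, in order. By (11) and $\delta\le2h$, the last packet arrives by time $3k+2h$.

### Proof of (c)

Suppose first that $n\le kJ$. For $l=1,\dots,n$, agent $i$ injects the $l$th column of $H_i$ at time $l+h-\ell_i$. By (10), the root obtains the columns of $H$ at consecutive times, and it sends them down. As column $l$ passes, cell $c_a$ takes its scalar product with $u_a$. Since $H$ is symmetric, this is entry $l$ of $Hu_a$. The operation takes $O(h+n)$ steps.

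Now suppose that $kJ<n$. By (10), deeper agents must inject their contributions to $Hu_a$ earlier than shallower ones. A downward line would deliver $u_a$ in the opposite order, and an agent has no room for the vectors that would accumulate while it waits. We therefore build delay lines that deliver each vector to the deepest agents first.

*The delays.* For an integer $0\le\xi\le h$, write $[\xi]_j=2^j\lfloor\xi/2^j\rfloor$ and define
$$E(\xi)=\big\{[\xi]_j-2^j,\ \ 2[\xi]_j-\xi-1\ :\ 0\le j\le J\big\}.$$
Since $h<2^J\le2h$,
$$|E(\xi)|\le4J,\qquad E(\xi)\subseteq[-2h,h],\qquad \xi-1\in E(\xi). \tag{12}$$
We claim that, for $1\le\xi\le h$,
$$e\in E(\xi-1)\ \Longrightarrow\ e\in E(\xi)\ \text{ or }\ e-1\in E(\xi). \tag{13}$$
Let $2^v$ be the largest power of two that divides $\xi$, so that $v<J$.

If $j>v$, then $[\xi-1]_j=[\xi]_j$. On passing from $\xi$ to $\xi-1$, the first element with index $j$ is unchanged, and the second increases by one.

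If $j\le v$, then $[\xi-1]_j=\xi-2^j$, and both elements of $E(\xi-1)$ with index $j$ equal $e=\xi-2^{j+1}$. For $j<v$ we have $e=[\xi]_{j+1}-2^{j+1}\in E(\xi)$. For $j=v$ we have $[\xi]_{v+1}=\xi-2^v$, so $e-1=2[\xi]_{v+1}-\xi-1\in E(\xi)$. This proves (13).

*The stream.* Cut each $u_a$ into $J$ pieces of length $\lceil n/J\rceil\le2n/J$, padding with zeros. List the pieces of $u_1,\dots,u_k$ in order as $\eta(0),\dots,\eta(kJ-1)$. Set $\eta(q)=0$ for all other integers $q$, and put $t_0=5h+2$.

An agent of level $\ell$ keeps a register $R_{e,\gamma}$ for each $e\in E(h-\ell)$ and each $\gamma\in\{0,1,2\}$. We maintain
$$R_{e,\gamma}(t)=\eta(t-t_0-\ell-2e-\gamma). \tag{14}$$
At $t=0$, both sides are zero by (12). Substitution in (14) shows that each of the following rules preserves it.

- For $\gamma=1,2$, the agent copies its own register $R_{e,\gamma-1}$.
- For $\gamma=0$ and $\ell\ge1$, it copies its parent's $R_{e,0}$ if $e\in E(h-\ell+1)$. Otherwise it copies its parent's $R_{e-1,2}$, which exists by (13).
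- At the root, $R_{e,0}$ is the end of an upward line, with one line for each $e\in E(h)$. The cell $c_a$ that owns $\eta(q)$ injects it at time $q+t_0+2e-\ell_{c_a}-1$, which is positive by (12). By (10), the piece arrives at time $q+t_0+2e$, as required.

*The multiplication.* By (12), an agent $i$ of level $\ell$ has the register $R_{h-\ell-1,0}$. By (14), this register contains $\eta(q)$ at time $q+7h-\ell$.

The agent collects the $J$ pieces of $u_a$ in one buffer, and then writes $H_iu_a$ into a second buffer. During the next $J$ steps, it injects the pieces of $H_iu_a$ into a further upward line while it collects $u_{a+1}$. The output piece in position $q$ is thus injected at time $q+J+7h-\ell$.

By (10), the contributions of all agents to this piece reach the root together, at time $q+J+7h+1$. Their sum is the corresponding piece of $Hu_a$. The root sends it down, and $c_a$ keeps it. The operation ends after $O(h+kJ)$ steps.

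Each agent holds $O(J)$ pieces of length at most $2n/J$ and a bounded number of whole vectors. It can recompute the sets $E(\xi)$ and all injection times from its level, its cell number, $h$, $k$ and the clock. Hence $O(n)$ numbers suffice. ∎

### Proof of Corollary 1

(a) The identifiers are distinct with probability one. If $\mathcal S=\{0\}$, then (6) is trivial. Otherwise, list an eigenbasis of $\mathcal S$ so that equal eigenvalues are consecutive, and assign its vectors cyclically to $p$ groups. Each group has at most $\nu$ vectors. Their eigenvalues are distinct, because no multiplicity in $\mathcal S$ exceeds $p$.

Let the columns of $\Omega$ be the sums of the groups. By the Vandermonde determinant, each column and its images under $H,\dots,H^{\nu-1}$ span the same space as its group. So this $\Omega$ satisfies (6), and some minor of order $\operatorname{rank}\Pi$ in (6) is a nonzero polynomial in the entries of $\Omega$. The zero set of that polynomial has measure zero. Since there are finitely many choices of $p$ agents, (6) holds for all of them with probability one.

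(b) Here $p=n$, and every $\Omega$ is an invertible Vandermonde matrix. Hence (6) holds for every $H$. ∎

### Proof of Proposition 1

Start the update from the zero state. Choose agents $i,j$ at distance $\delta$, let $A_j=I$, and set the data of all other agents to zero. Then $x^*=b_j$, but $x_i(t)$ cannot depend on $b_j$ for $t<\delta$. Hence $T\ge\delta$.

For the second bound we may assume that $n$ is large. We use two published results.

- Suppose that two parties hold $X_0,Y_0\in\mathbb F_q^{r\times r}$, with $q$ prime. To distinguish $\operatorname{rank}(X_0+Y_0)=r$ from rank $r-1$ with error at most $1/10$, they must exchange at least a constant multiple of $r^2\log q$ bits, even with shared randomness [15, Theorem 21].
- Let $Z$ be a finite set of nonzero elements in a finitely generated subring of $\mathbb R$. For infinitely many primes $q$, there is a homomorphism from this ring to $\mathbb F_q$ that sends no element of $Z$ to zero [17, Theorem 1.1].

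Let $r=\lfloor n/2\rfloor$, and let $u,w\in\mathbb R^r$ be disjoint blocks of unknowns. Give agents 1 and 2, respectively, the equations
$$Xu+w=f,\qquad Yu-w=0, \tag{15}$$
and give the other agents zero data. These equations are consistent whenever $X+Y$ is invertible. By Fubini's theorem, we can fix the parameters so that $x_1(T)$ solves (15) for almost all $(X,Y,f)$.

There are countably many possible sequences of comparison outcomes, so one of them occurs on a set of positive measure. Along that sequence, all computed quantities are rational functions of $(X,Y,f)$, and $x_1(T)$ satisfies (15) identically. Map the finitely many constants involved to $\mathbb F_q$ so that all denominators remain nonzero polynomials. Their degrees are bounded independently of $q$. The same arithmetic operations therefore solve (15) over $\mathbb F_q$ on a fraction of inputs that tends to one as $q\to\infty$. On the remaining inputs, let division by zero return zero.

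Given $X_0$ and $Y_0$, the two parties draw a shared uniform invertible matrix $G$, a uniform matrix $B$ and a uniform vector $f$. They set $X=GX_0+B$ and $Y=GY_0-B$, and simulate the network by exchanging the states of agents 1 and 2. This costs $2NT$ field elements. Two more bits tell whether the output satisfies (15).

If $X_0+Y_0$ is invertible, then $(X,Y,f)$ is uniform subject to $X+Y$ being invertible, so the test succeeds with probability tending to one. If $X_0+Y_0$ is singular, success requires $f\in\operatorname{Im}(X+Y)$, which has probability at most $1/q$. For large $q$, the first cited result gives $NT\ge cn^2$. ∎
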